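\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{axiom}{Axiom}

\title{Desirability and social rankings: short proofs by cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social ranking solution compares players on the basis of a ranking of their
coalitions. Aleandri, Fritz and Moretti used strict desirability to characterize
the CP-majority, the lex-cel, the dual-lex and the $L^{(1)}$ solution. We give
short, self-contained proofs of these four theorems. The lexicographic ones come
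from a single operation, the exchange of two coalitions so as to create a tie.
When no such exchange remains, the best untied coalition decides.

We read the invariance axioms as preserving both ties and strict comparisons
and, for per-size anonymity, as covering comparisons across sizes. This only
weakens the axioms printed in the arXiv version, which the solutions themselves
violate. We also prove the fifth characterization, that of $L^{(1)}_*$, with
consistency after indifference replaced by its mirror image. Without this
replacement it is false for four or more players.
\end{abstract}

\noindent\textbf{Keywords}: Social ranking, Desirability, Axioms, Lexicographic solutions

\section{Introduction}

A player is \emph{strictly more desirable} than another if putting the first in
place of the second never weakens a coalition and sometimes strengthens it. This
criterion can leave two players incomparable, and a \emph{social ranking
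solution} must then decide between them using only the order of the coalitions.
The CP-majority \cite{HKMO} takes a vote among the possible replacements. The
lex-cel \cite{BLM} counts appearances in the best coalitions, and the $L^{(1)}$
solution \cite{AMRS} does so while giving priority to small ones. Their duals
count appearances in the worst coalitions.

Aleandri, Fritz and Moretti \cite{AFM} characterize these solutions by lists of
axioms containing strict desirability. For both the lex-cel and $L^{(1)}$, they
settle indifference in a separate lemma, and then build from the players' scores
a bijection that aligns the coalitions of one player with those of the other.
For $L^{(1)}$ this bijection is defined size by size, in three cases. That the
solutions satisfy several of the axioms is quoted from earlier papers, and
uniqueness for the duals is left to analogy.

Our aim is to remove these constructions. We exchange two coalitions whenever
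this creates a tie between the two players, and we stop when no exchange is
left. The process does not refer to the scores, and it is the same for the
lex-cel and for $L^{(1)}$, for strict preference and for indifference. Its
stopping condition is unaffected by reversing the ranking, so the duals become
corollaries. It also proves that the solutions satisfy the anonymity axioms. For
the CP-majority the gain is more modest: we keep the tie-break of \cite{AFM},
but reduce existence to one additive identity and uniqueness to two identities
for a function of two integers. No outside result is used.

The order in which we apply the other axioms after the exchanges is that of
\cite{AFM}. Comparing two multisets by cancelling their common part is a
classical idea \cite{DM}. Reducing a majority rule to two vote counts goes back
to May \cite{May}, whose approach was brought to social rankings in \cite{HKMO}.
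Suzuki, Aleandri and Moretti \cite{SAM1,SAM2} have since characterized the
lex-cel by other axioms. Their short proof in \cite{SAM1} uses an axiom that
lets balanced families of coalitions move between classes, which is not among
the hypotheses here.

All references to \cite{AFM} concern the arXiv version of April 2024; we have
not compared it with the journal version. Theorems 4.1--4.5 below are numbered
as they are there. Two corrections are needed. The first concerns the wording of
four axioms (Remark \ref{rem:reading}), and the second the axiom list for
$L^{(1)}_*$ (Proposition \ref{prop:CI}).

Section \ref{sec:not} defines the solutions and Section \ref{sec:ax} the axioms.
Section \ref{sec:main} contains the complete proofs. Section \ref{sec:comp}, on
which they do not depend, justifies the two corrections and shows that symmetry
can be dropped from the lexicographic characterizations. Section \ref{sec:final}
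collects some closing observations.

\section{Notations and preliminary notions}\label{sec:not}

Let $N$ be a set of $n\ge2$ players. A \emph{ranking} is a total preorder
$\succsim$ on the non-empty subsets of $N$, called \emph{coalitions}. We list
its equivalence classes as $\Sigma_1\succ\dots\succ\Sigma_l$. A \emph{solution}
$R$ assigns to each ranking a total, not necessarily transitive, relation
$R^\succsim$ on $N$, with strict part $P^\succsim$ and symmetric part
$I^\succsim$.

All further notation refers to an ordered pair $(i,j)$ of distinct players. The
\emph{verdict} of $R$ at $\succsim$ is $1$, $0$ or $-1$ according as
$iP^\succsim j$, $iI^\succsim j$ or $jP^\succsim i$. The letters $S,T$ range
over $U=2^{N\setminus\{i,j\}}$. We call $Si=S\cup\{i\}$ an
\emph{$i$-coalition} and $Sj=S\cup\{j\}$ a \emph{$j$-coalition}. Let $c(S,T)$
be $1$, $0$ or $-1$ according as $Si\succ Tj$, $Si\sim Tj$ or $Tj\succ Si$, and
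put
\[
D_{ij}=\{S: Si\succ Sj\},\qquad D_{ji}=\{S: Sj\succ Si\},\qquad
D=D_{ij}\cup D_{ji}.
\]
For a second ranking $\succsim'$ we write $c'$, $D'_{ij}$, $D'_{ji}$, $D'$. In
examples, $13$ stands for $\{1,3\}$, and the coalitions not displayed form an
additional last class.

\begin{definition}[CP-majority \cite{HKMO}]
The verdict of the CP-majority is the sign of $|D_{ij}|-|D_{ji}|$.
\end{definition}

\begin{definition}[lex-cel \cite{BLM} and $L^{(1)}$ \cite{AMRS}]
Let $i_k$ count the members of $\Sigma_k$ containing $i$, and let $M^i_{sk}$
count those of them that have size $s$. The verdict of the lex-cel is the sign
of the first non-zero difference $i_k-j_k$. The verdict of $L^{(1)}$ is the sign
of the first non-zero difference $M^i_{sk}-M^j_{sk}$, in the lexicographic order
of $(k,s)$. If all differences vanish, the verdict is $0$.
\end{definition}

\begin{definition}[duals]
The verdict of the \emph{dual} $R^*$ at a ranking is minus the verdict of $R$ at
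the reversed ranking. The \emph{dual-lex} \cite{BLM} and $L^{(1)}_*$ \cite{AMRS}
are the duals of the lex-cel and of $L^{(1)}$. Thus they scan the classes from
the last one and favour the player with fewer appearances.
\end{definition}

We treat the lex-cel and $L^{(1)}$ together. Fix a real function $\tau$ on
$2^N$. Give $S$, $Si$ and $Sj$ the \emph{tag} $\tau(S)$, and give an $i$- or
$j$-coalition in $\Sigma_k$ with tag $t$ the \emph{key} $\kappa=(k,t)$. Keys are
ordered lexicographically. Let $\delta(k,t)$ be the number of $i$-coalitions
with key $(k,t)$ minus the number of $j$-coalitions with that key. Define
$L_\tau$ as the solution whose verdict is the sign of the first non-zero value
of $\delta$, or $0$ if there is none. Coalitions containing both players count
equally for both, so
\[
L_\tau \text{ is the lex-cel when } \tau=0,\qquad
L_\tau=L^{(1)} \text{ when } \tau(S)=|S|.
\]

\section{Properties for social rankings}\label{sec:ax}

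Each of the following conditions on a solution $R$ is required for all ordered
pairs $(i,j)$ and all rankings.

\begin{axiom}[Strict Desirability, SDes]
If $D_{ij}\ne\emptyset$ and $D_{ji}=\emptyset$, then $iP^\succsim j$.
\end{axiom}

\begin{axiom}[Symmetry, Sym]
If $D=\emptyset$, then $iI^\succsim j$.
\end{axiom}

\begin{axiom}[Neutrality, Neu]
If $c(S,S)=-c'(S,S)$ for all $S$, then
$iR^\succsim j\Leftrightarrow jR^{\succsim'}i$.
\end{axiom}

\begin{axiom}[Equality of Coalitions, EC]
If $\pi$ is a bijection of $U$ and $c(S,S)=c'(\pi(S),\pi(S))$ for all $S$, then
$iR^\succsim j\Leftrightarrow iR^{\succsim'}j$.
\end{axiom}

\begin{axiom}[anonymity, CA and PCA]
$R$ is \emph{$\tau$-anonymous} if
$iR^\succsim j\Leftrightarrow iR^{\succsim'}j$ whenever some tag-preserving
bijection $\pi$ of $U$ satisfies
\begin{equation}\label{eq:anon}
c(S,T)=c'(\pi(S),T)\qquad\text{for all }S,T.
\end{equation}
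\emph{Coalitional Anonymity} (CA) is the case $\tau=0$. \emph{Per-size
Coalitional Anonymity} (PCA) is the case $\tau(S)=|S|$.
\end{axiom}

\begin{axiom}[Consistency After Tiebreaks, CAT]
Suppose $iI^\succsim j$ and $iI^{\succsim'}j$. Viewing rankings as sets of
ordered pairs, let $B\subseteq{\succsim}\cap{\succsim'}$. If
${\succsim}\setminus B$ and ${\succsim'}\setminus B$ are rankings, they have the
same verdict.
\end{axiom}

\begin{axiom}[Independence from the Worst Set, IWS]
If $l\ge2$ and $iP^\succsim j$, then $iP^{\succsim'}j$ for every $\succsim'$
obtained by splitting $\Sigma_l$ into consecutive classes. \emph{Independence
from the Best Set} (IBS) is the same condition with $\Sigma_1$ in place of
$\Sigma_l$.
\end{axiom}

\begin{axiom}[$k$-Desirability on a Dichotomous ranking, $k$-DD]
Suppose that $l=2$, that $D_{ij}$ and $D_{ji}$ are non-empty, and that no size
occurs in both. If the least size in $D$ occurs in $D_{ij}$, then
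$iP^\succsim j$.
\end{axiom}

\begin{axiom}[Consistency after Indifference, CI]
If $l\ge2$, $iI^\succsim j$ and $\Sigma\subsetneq\Sigma_l$, then the rankings
\[
\Sigma_1\succ\dots\succ\Sigma_{l-1}\cup\Sigma\succ\Sigma_l\setminus\Sigma
\qquad\text{and}\qquad
\Sigma_1\cup\dots\cup\Sigma_{l-1}\cup\Sigma\succ\Sigma_l\setminus\Sigma
\]
have the same verdict. The mirror image CI$^*$ takes $\Sigma\subsetneq\Sigma_1$
instead, and the rankings
\[
\Sigma_1\setminus\Sigma\succ\Sigma\cup\Sigma_2\succ\dots\succ\Sigma_l
\qquad\text{and}\qquad
\Sigma_1\setminus\Sigma\succ\Sigma\cup\Sigma_2\cup\dots\cup\Sigma_l .
\]
\end{axiom}

\begin{remark}\label{rem:reading}
In \cite{AFM}, the hypotheses of Neu, EC, CA and PCA are printed as equivalences
of weak comparisons, such as
$Si\succsim Tj\Leftrightarrow\pi(S)i\succsim'Tj$, and that of PCA is restricted
to $|S|=|T|$. Taken literally, these axioms fail for the solutions they are
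meant to characterize (Example \ref{ex:reading}). Our hypotheses imply the
printed ones and our conclusions are the same. Our axioms are therefore weaker,
and the uniqueness statements below hold for the printed versions as well. The
other axioms, except the new CI$^*$, are equivalent to those of \cite{AFM}. For
CAT and CI, apply the equivalence stated there to both $(i,j)$ and $(j,i)$.
\end{remark}

\begin{remark}\label{rem:dual}
Reversing a ranking turns $c$ into $-c$ and exchanges $D_{ij}$ with $D_{ji}$.
Hence each of SDes, Sym and $k$-DD holds for $R$ if and only if it holds for
$R^*$. Likewise, IBS and CI$^*$ for $R$ are respectively IWS and CI for $R^*$.
Note that $R^{**}=R$.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{The characterization of the CP-majority}

\begin{theorem}
A solution satisfies SDes, Neu, EC and CAT if and only if it is the CP-majority.
\end{theorem}

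\begin{proof}
The CP-majority satisfies SDes, Neu and EC directly by its definition. For any
set $X$ of ordered pairs of coalitions, put
\[
m(X)=|\{S:(Si,Sj)\in X\}|-|\{S:(Sj,Si)\in X\}|.
\]
Then $m({\succsim})=|D_{ij}|-|D_{ji}|$, and the identity
$m({\succsim}\setminus B)=m({\succsim})-m(B)$ for $B\subseteq{\succsim}$ gives
CAT.

Conversely, let $R$ satisfy the axioms. We apply EC and Neu to both $(i,j)$ and
$(j,i)$. By EC, the verdict is a function $f(p,q)$ of the counts $p=|D_{ij}|$
and $q=|D_{ji}|$. Exchanging the names $i$ and $j$ in a ranking gives
$f(p,q)=-f(q,p)$ by Neu. So $f(q,q)=0$, and it remains to treat a ranking
$\succsim$ with $p>q$.

Choose $p-q$ sets in $D_{ij}$, and let $\Gamma_i$ and $\Gamma_j$ consist of the
corresponding $i$- and $j$-coalitions. Move $\Gamma_i\cup\Gamma_j$ to a new last
class, once in $\succsim$ and once in the ranking with a single class. The
results have counts $(q,q)$ and $(0,0)$, hence verdict $0$. Deleting
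$B=\Gamma_j\times\Gamma_i$ splits their last class into $\Gamma_i\succ\Gamma_j$
and produces the counts $(p,q)$ and $(p-q,0)$. By CAT and SDes,
$f(p,q)=f(p-q,0)=1$.
\end{proof}

\subsection{The characterization of the lex-cel}

The three lemmas of this subsection hold for every $\tau$. A \emph{swap}
exchanges the positions of two $i$-coalitions with the same tag. A ranking is
\emph{reduced} if $\kappa(Si)\ne\kappa(Tj)$ for all $S,T\in D$. This condition
is symmetric in $i$ and $j$, and is preserved by reversing the ranking. We say
that $i$ \emph{leads} if some $S\in D$ has $\kappa(Si)<\kappa(Tj)$ for all
$T\in D$, and similarly for $j$.

\begin{lemma}[cancellation]\label{lem:cancel}\leavevmode
\begin{itemize}
\item[(a)] Every ranking can be made reduced by swaps. Consequently, two
$\tau$-anonymous solutions are equal if, for each pair $(i,j)$, their verdicts
agree on reduced rankings.
\item[(b)] $L_\tau$ has verdict $0$ if $D=\emptyset$, and it strictly prefers a
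player who leads. In a reduced ranking, either $D=\emptyset$ or some player
leads.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $S,T\in D$ and $\kappa(Si)=\kappa(Tj)$, swap $Si$ and $Ti$. Now
$Ti\sim Tj$, so $T$ leaves $D$. No set enters $D$, since only $S$ and $T$ are
affected. The process therefore stops, at a reduced ranking. A swap is an
instance of \eqref{eq:anon} with $\pi$ a transposition, so it does not change
the truth of $iR^\succsim j$ when $R$ is $\tau$-anonymous.

(b) For $S\notin D$, the contributions of $Si$ and $Sj$ to $\delta$ cancel. So
$\delta=0$ if $D=\emptyset$. Otherwise, consider the coalitions of least key
among the $Si$ and $Sj$ with $S\in D$. A player leads exactly when they all
belong to that player, and then the first non-zero value of $\delta$ favours
that player. In a reduced ranking they do all belong to one player.
\end{proof}

\begin{example}
Let $n=4$, $(i,j)=(1,2)$ and $\tau(S)=|S|$. In the ranking
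$13\sim24\succ1\succ14\sim23$ we have $D=\{\emptyset,\{3\},\{4\}\}$. Swapping
$13$ and $14$ leaves $D=\{\emptyset\}$. The new ranking is reduced, and player
$1$ leads.
\end{example}

\begin{lemma}\label{lem:exist}
$L_\tau$ satisfies Sym, SDes, IWS and CI, and also $k$-DD if $\tau(S)=|S|$. Both
$L_\tau$ and its dual are $\tau$-anonymous.
\end{lemma}

\begin{proof}
Sym, SDes and $k$-DD follow from Lemma \ref{lem:cancel}(b). Indeed, under the
hypothesis of SDes, $i$ leads through a set $S\in D$ minimizing $\kappa(Si)$.
Under that of $k$-DD, $i$ leads through a smallest set in $D$.

Each tag is carried by equally many $i$- and $j$-coalitions, so
$\sum_k\delta(k,t)=0$ for every $t$. The first non-zero value of $\delta$ thus
never lies in the last class, which gives IWS. In CI, $\delta$ vanishes before
$\Sigma$ is moved. In both new rankings it therefore equals the contribution of
$\Sigma$ on the penultimate class, its negative on the last class, and zero
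elsewhere. So the verdicts agree.

Finally, assume \eqref{eq:anon}. Permuting the $i$-coalitions of $\succsim'$
within each tag does not change its $\delta$, so we may assume $c=c'$. Apply to
both rankings the swaps that make $\succsim$ reduced. This keeps $c=c'$ and
changes neither verdict. Since $c$ determines $D$ and all comparisons of
$\kappa(Si)$ with $\kappa(Tj)$, Lemma \ref{lem:cancel}(b) shows that the two
verdicts of $L_\tau$ are equal. Reversing both rankings preserves
\eqref{eq:anon}, so the same holds for the dual.
\end{proof}

\begin{lemma}\label{lem:merge}
Let $\succsim$ be a reduced ranking in which $i$ leads, and let $\Sigma_k$ be
the first class containing some $Si$ or $Sj$ with $S\in D$. Then $k<l$, and
merging $\Sigma_{k+1},\dots,\Sigma_l$ into one class $\Lambda$ gives a ranking
$\succsim'$ such that:
\begin{itemize}
\item[(a)] for each $S\in D'$, one of $Si,Sj$ lies in $\Sigma_k$ and the other
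in $\Lambda$;
\item[(b)] $D'$ is non-empty, its least tag occurs in $D'_{ij}$, and no tag
occurs in both $D'_{ij}$ and $D'_{ji}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $S\in D$, the coalitions $Si$ and $Sj$ lie in different classes, both of
index at least $k$. Hence $k<l$, $D'_{ij}=\{S\in D:Si\in\Sigma_k\}$ and
$D'_{ji}=\{S\in D:Sj\in\Sigma_k\}$. This gives (a), and (b) holds because $i$
leads and $\succsim$ is reduced.
\end{proof}

\begin{theorem}\label{thm:lex}
A solution satisfies SDes, Sym, CA and IWS if and only if it is the lex-cel.
\end{theorem}

\begin{proof}
Take $\tau=0$. The lex-cel satisfies the axioms by Lemma \ref{lem:exist}. Let
$R$ satisfy them. By Lemma \ref{lem:cancel} and Sym, it suffices to prove
$iP^\succsim j$ when $\succsim$ is reduced and $i$ leads. As there is only one
tag, Lemma \ref{lem:merge}(b) says that $D'_{ij}\ne\emptyset$ and
$D'_{ji}=\emptyset$. So $iP^{\succsim'}j$ by SDes, and $iP^\succsim j$ by IWS.
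\end{proof}

\begin{theorem}\label{thm:duallex}
A solution satisfies SDes, Sym, CA and IBS if and only if it is the dual-lex.
\end{theorem}

\begin{proof}
The dual-lex satisfies the axioms by Lemma \ref{lem:exist} and Remark
\ref{rem:dual}. If $R$ satisfies them, then $R^*$ satisfies SDes, Sym and IWS,
which is all that the previous proof used on reduced rankings. So $R^*$ agrees
with the lex-cel on reduced rankings. These are closed under reversal, so $R$
agrees with the dual-lex on them, and Lemma \ref{lem:cancel}(a) applies.
\end{proof}

\subsection{The characterization of the $L^{(1)}$ solution}

\begin{theorem}\label{thm:L1}
A solution satisfies SDes, Sym, IWS, $k$-DD, PCA and CI if and only if it is
$L^{(1)}$.
\end{theorem}

\begin{proof}
Take $\tau(S)=|S|$. Then $L^{(1)}$ satisfies the axioms by Lemma
\ref{lem:exist}. Let $R$ satisfy them. By Lemma \ref{lem:cancel}, Sym and IWS,
it again suffices to prove $iP^{\succsim'}j$ for the ranking $\succsim'$ of
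Lemma \ref{lem:merge}.

Moving the grand coalition $N$ changes no verdict, by PCA for $(i,j)$ and
$(j,i)$ with $\pi$ the identity. It does not affect properties (a) and (b) of
Lemma \ref{lem:merge} either, so we may assume $N\in\Sigma_k$. Let $\Sigma$
consist of the better member of each pair $\{Si,Sj\}$ with $S\in D'$, and
consider the ranking
\[
\Sigma_1\succ\dots\succ\Sigma_{k-1}\succ\Sigma_k\setminus\Sigma
\succ\Lambda\cup\Sigma .
\]
Its penultimate class is non-empty because it contains $N$. By (a), it ties $Si$
with $Sj$ for every $S$, so its verdict is $0$ by Sym. By CI, $\succsim'$ has
the same verdict as the dichotomous ranking
$\Sigma_1\cup\dots\cup\Sigma_k\succ\Lambda$. By (a), the sets $D_{ij}$ and
$D_{ji}$ of the latter are $D'_{ij}$ and $D'_{ji}$. By (b), its verdict is $1$:
use SDes if $D'_{ji}=\emptyset$, and $k$-DD otherwise.
\end{proof}

\begin{theorem}\label{thm:dualL1}
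A solution satisfies SDes, Sym, IBS, $k$-DD, PCA and CI$^*$ if and only if it is
$L^{(1)}_*$.
\end{theorem}

\begin{proof}
$L^{(1)}_*$ satisfies the axioms by Lemma \ref{lem:exist} and Remark
\ref{rem:dual}. If $R$ satisfies them, then $R^*$ satisfies SDes, Sym, IWS,
$k$-DD and CI, and moving $N$ changes none of its verdicts. This is all that the
previous proof used on reduced rankings. So on those $R^*$ agrees with
$L^{(1)}$, hence $R$ agrees with $L^{(1)}_*$, and Lemma \ref{lem:cancel}(a)
applies.
\end{proof}

\section{Comparison between the axioms}\label{sec:comp}

We first show why the wording discussed in Remark \ref{rem:reading} has to be
adjusted.

\begin{example}\label{ex:reading}
For $n\ge3$, the verdicts on the pair $(1,2)$ are as follows.
\[
\begin{array}{ll|ccc}
 & & \text{CP-majority} & \text{lex-cel, }L^{(1)} & \text{dual-lex, }L^{(1)}_*\\
\hline
\succsim_1: & 1\sim2\succ23\succ13  & -1 & -1 & -1\\
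\succsim_2: & 1\succ2\succ23\succ13 &  0 &  1 & -1\\
\succsim_3: & 23\succ13\succ1\sim2  & -1 & -1 & -1\\
\succsim_4: & 23\succ13\succ1\succ2 &  0 & -1 &  1
\end{array}
\]
The same weak comparisons $S\cup\{1\}\succsim T\cup\{2\}$ hold in $\succsim_1$
as in $\succsim_2$, and in $\succsim_3$ as in $\succsim_4$. If only these had to
be preserved, the CP-majority would violate EC, and the other four solutions
would violate CA and PCA. Exchanging the names $1$ and $2$ in $\succsim_2$ shows
that the CP-majority would violate Neu as well. Moreover, $\succsim_2$ and
$\succsim_4$ have the same $c(S,T)$ whenever $|S|=|T|$. So $L^{(1)}$ and
$L^{(1)}_*$ would violate PCA if \eqref{eq:anon} were restricted to equal sizes.
\end{example}

Theorem 4.5 of \cite{AFM} has CI where our Theorem \ref{thm:dualL1} has CI$^*$.
In that form uniqueness fails.

\begin{proposition}\label{prop:CI}
For $n\ge4$, some solution other than $L^{(1)}_*$ satisfies SDes, Sym, IBS,
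$k$-DD, PCA and CI.
\end{proposition}

\begin{proof}
Call a family of coalitions \emph{balanced} if it has equally many $i$- and
$j$-coalitions of each size. Let $K$ be the dual of $L_\tau$ for
$\tau(S)=-|S|$. By Lemma \ref{lem:exist} and Remark \ref{rem:dual}, both $K$ and
$L^{(1)}_*$ satisfy SDes, Sym, IBS and PCA. Both have verdict $0$ exactly when
all classes are balanced. Let $\Omega$ be the last class containing an $i$- or
$j$-coalition. Let $R$ give the verdict of $K$ if $\Omega$ is balanced, and that
of $L^{(1)}_*$ otherwise.

SDes and Sym are inherited. So is IBS, because a non-zero verdict forces
$\Omega\ne\Sigma_1$, and splitting $\Sigma_1$ then leaves $\Omega$ unchanged.
For PCA, put
\[
X=\{S:c(S,T)\le0\text{ for all }T\},\qquad
Y=\{T:c(S,T)\ge0\text{ for all }S\}.
\]
If $\Omega$ contains both $i$- and $j$-coalitions, these are indexed by $X$ and
$Y$. Otherwise exactly one of $X,Y$ is empty. So $\Omega$ is balanced if and
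only if $X$ and $Y$ have equally many sets of each size. The hypothesis of PCA
preserves this condition, so PCA is inherited too.

Under the hypothesis of $k$-DD, $\Omega=\Sigma_2$ is not balanced, so $R$
follows $L^{(1)}_*$. Under that of CI, all classes of $\succsim$ are balanced.
If $\Sigma$ is balanced, both new rankings have verdict $0$. If not, both have
the unbalanced last class $\Sigma_l\setminus\Sigma$. Then $R$ follows
$L^{(1)}_*$, whose verdict is determined by that class.

Finally, in $1\sim23\succ2\sim13$ the additional last class contains $14$ and
$24$ and is balanced for $(1,2)$. Here $L^{(1)}_*$ strictly prefers $1$, whereas
$R$ follows $K$ and strictly prefers $2$.
\end{proof}

Contrary to Sections 5.2 and 5.3 of \cite{AFM}, Sym is not independent of the
other axioms. The use of IWS to exclude a strict verdict, as below, already
appears in the proof of Theorem 2 of \cite{SAM1}.

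\begin{proposition}
SDes and PCA, together with either IWS or IBS, imply Sym. Since CA implies PCA,
Sym can be deleted from Theorems \ref{thm:lex}--\ref{thm:dualL1}.
\end{proposition}

\begin{proof}
We use PCA only through the fact that the verdict depends on $c$ alone. This
fact passes to the dual, so we may assume IWS. Suppose $D=\emptyset$ and, say,
$iP^\succsim j$. Move all coalitions containing both players or neither to a new
first class. The verdict is unchanged, there are at least two classes, and the
last one contains a pair $Si\sim Sj$. Now place $Si$ alone in a new last class.
The verdict is $1$ by IWS and $-1$ by SDes, a contradiction.
\end{proof}

\section{Final remarks}\label{sec:final}

The proofs locate the difference between the lex-cel and $L^{(1)}$ in Lemma
\ref{lem:merge}(b). With a single tag, cancellation leaves only one player with
untied coalitions in the decisive class, and strict desirability applies at
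once. When the tags are sizes, both players may keep such coalitions, at
different sizes, and CI and $k$-DD serve to resolve this conflict. In both cases
uniqueness uses little of the anonymity axiom: exchanges of two coalitions and,
for $L^{(1)}$, one move of the grand coalition.

\end{document}
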